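# SELF-DISTILLATION WITHOUT CHARGE SLOSHING IN A LATTICE KOHN–SHAM MODEL OF RANDOM ALLOYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy self-distillation trains a Hamiltonian model on self-consistent field (SCF) corrections of its own predictions. It is most attractive for large systems, where the Coulomb interaction makes the SCF map itself unstable. We prove that a local student can be immune to this instability. The setting is a three-dimensional tight-binding Kohn–Sham model with independent random species, unscreened Coulomb interaction, and positive temperature. The local exchange–correlation potential must satisfy an explicit Lipschitz bound, which always holds in reduced Hartree–Fock theory. Each round takes one undamped, unpreconditioned SCF step and fits it by least squares, with a ridge penalty on the influence of distant atoms. From any initial model, the error falls geometrically to a floor set by the penalty, with a step size and rate independent of the size of the sufficiently large training cell. For every $s>0$, $O(\varepsilon^{-s})$ Fock builds on one supercell of any side $L\ge\exp(O(\varepsilon^{-s}))$ give, with high probability, root-mean-square error $\varepsilon$ on the infinite alloy. The teacher has no such property. When only the nuclear charges are random, its first target has mean-square error at least of order $L$, and stable damped SCF needs at least order $L^2$ steps. In linear response, unpreconditioned DIIS also needs a power of $L$ steps.

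## 1 INTRODUCTION

Kohn–Sham density functional theory determines a one-electron Hamiltonian as the fixed point of the SCF map (Kohn & Sham, 1965). Machine-learned models predict this Hamiltonian from the atomic structure (Schütt et al., 2019; Kim et al., 2026), and are usually trained on converged calculations. On-policy self-distillation (OPSD; Anonymous, 2027) dispenses with these labels. It runs the solver briefly from the model's prediction and regresses the model on the result.

Labels are most expensive for large systems, and there the solver is also least reliable. In a metal of side $L$, one SCF step amplifies a long-wavelength error by a factor of order $L^2$. This is *charge sloshing* (Kerker, 1981; Annett, 1995; Levitt, 2020).

The existing theory suggests that the student suffers with its teacher. Anonymous (2027, Theorem 1) prove convergence for a linearized SCF map, fitted in the response metric of the unknown solution. Their step size is limited by the largest SCF eigenvalue, so it shrinks like $L^{-2}$, and they conclude that the solver's conditioning carries over to distillation. They also show that ordinary entrywise fitting can diverge at every step size (their Appendix C.7).

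We show that a local, translation-equivariant student overcomes both difficulties in a lattice model of a random alloy. We assume independent species, positive temperature, and the exchange–correlation bound (2) below. The loss is entrywise, with a ridge penalty that grows with distance, and the teacher is one step of the exact nonlinear SCF map.

- Trained on one sufficiently large supercell, the student approaches the self-consistent potential of the infinite alloy from any initialization. The number of rounds does not depend on $L$ (Theorem 1).
- In infinite volume, the same holds for any learner that approximately solves the penalized regression (Theorem 2).
- With random nuclear charges and a fixed core Hamiltonian, the solver alone needs a number of steps that diverges with $L$. We prove this for stable damped iteration, and for all unpreconditioned mixing schemes in linear response (Proposition 1).

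The student therefore does more than store the solver's work. It converges in a bounded number of rounds from targets whose error can be arbitrarily large. Appendix B discusses earlier work, and Appendix C contains the proofs.

## 2 PRELIMINARIES

**The random alloy.** Each site $x\in\mathbb Z^3$ carries one orbital and a species $\omega_x$ from a finite set. The species are independent and identically distributed, and each has positive probability. The nuclear charge at $x$ is $\nu(\omega_x)\in(0,1)$. The core Hamiltonian $h_\omega$ is real and symmetric. Its entry $h_\omega(x,y)$ depends only on $(x-y,\omega_x,\omega_y)$ and vanishes for $|x-y|>1$.

**Kohn–Sham equations.** Fix an inverse temperature $0<\beta<\infty$ and let $f(E)=(1+e^{\beta E})^{-1}$. A potential $v:\mathbb Z^3\to\mathbb R$ produces the density $n_\omega[v](x)=f(h_\omega+v)(x,x)$. With the Fermi level absorbed in $v$, self-consistency means
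$$-\Delta\big(v-v_{\rm xc}(n_\omega[v])\big)=g\,\big(n_\omega[v]-\nu\big).\tag{1}$$
Here $\Delta$ is the lattice Laplacian, $g>0$ is the Coulomb coupling, and $v_{\rm xc}\in C^1[0,1]$ acts site by site. We assume throughout that
$$\beta\ell^2\le g,\qquad \ell:=\max|v_{\rm xc}'|.\tag{2}$$
Reduced Hartree–Fock theory has $\ell=0$, so it is covered at every positive temperature, coupling, and disorder strength.

Equation (1) has a unique bounded solution for every $\omega$ (Lemma 2). It has the form $v^\star(x)=V^\star(\tau_x\omega)$, where $(\tau_x\omega)_z=\omega_{x+z}$. The function $V^\star$ is the object to be learned.

**The SCF map.** A supercell $\omega^L$ is the periodic extension of $\omega$ from $(-L/2,L/2]^3$. We write $\langle\cdot,\cdot\rangle_L$ and $\|\cdot\|_L$ for the cell-averaged inner product and norm. For periodic $v$, let $\rho_L(v)=n_{\omega^L}[v-\mu_L]$, where $\mu_L$ makes the cell neutral. The SCF map is
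$$\Phi_L(v)=K_L\big(\rho_L(v)-\nu\big)+v_{\rm xc}\big(\rho_L(v)\big).$$
The operator $K_L$ equals $g(-\Delta)^{-1}$ on mean-zero periodic functions and vanishes on constants. Its norm is of order $L^2$. One evaluation of $\Phi_L$ counts as one Fock build.

**Local models.** A model is a function $V(\omega)$. It predicts the potential $v(x)=V(\tau_x\omega)$, and hence the Hamiltonian $h_\omega+v$. The class $\mathcal F_r$ consists of the models that depend only on sites $|z|\le r$. The Fermi level absorbs additive constants, so we compare models modulo constants. Accordingly, $\langle F,G\rangle$ denotes covariance and $\|F\|$ standard deviation.

Every centered square-integrable model has an orthogonal expansion $F=\sum_SF_S$ over finite nonempty $S\subset\mathbb Z^3$. The term $F_S$ depends only on the sites in $S$ and has mean zero in each of them (Efron & Stein, 1981). In alloy theory this is the cluster expansion (Sanchez et al., 1984).

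## 3 SELF-DISTILLATION WITH A LOCAL STUDENT

### 3.1 THE LOCALITY PENALTY

Let $F^{(z)}$ be $F$ evaluated after resampling site $z$. The influence of that site is
$${\rm Inf}_z(F)=\tfrac12\mathbb E(F-F^{(z)})^2=\sum_{S\ni z}\|F_S\|^2.$$
For a length $R\ge1$, an exponent $p>2$, and an offset $a\ge1$, define
$$\lambda(z)=\Big(\frac{a+|z|}{R}\Big)^p,\qquad \mathcal N(F)=\sum_z\lambda(z)\,{\rm Inf}_z(F)=\sum_S\lambda(S)\|F_S\|^2,$$
where $\lambda(S)=\sum_{z\in S}\lambda(z)$. This is a ridge penalty on cluster coefficients, of the kind used in Bayesian cluster expansions (Mueller & Ceder, 2009). Let $X$ be the Hilbert space of centered models with $\|F\|_X^2=\|F\|^2+\mathcal N(F)<\infty$.

### 3.2 TRAINING AND ACTOR REFRESH

> **Algorithm 1** (Local OPSD)
>
> **Require:** one supercell $\omega^L$; initial model $V_0\in\mathcal F_r$; step size $\eta$
>
> **for** $k=0,1,\dots$ **do**
> 1. Predict $v_k(x)=V_k(\tau_x\omega^L)$.
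> 2. Compute the target $\Phi_L(v_k)$.
> 3. Fit $U_k=\arg\min_{U\in\mathcal F_r}\ \|U(\tau_\cdot\,\omega^L)-\Phi_L(v_k)\|_L^2+\mathcal N(U)$.
> 4. Refresh $V_{k+1}=(1-\eta)V_k+\eta U_k$.

Like the idealized method analyzed by Anonymous (2027), Algorithm 1 uses one SCF pass and a quadratic loss, and it neither rejects nor clips targets. The model is deterministic. The solver is a black box, and the fit uses no information about the Coulomb kernel or the response.

### 3.3 THE INFINITE ALLOY

For $V\in X$, let $\rho(V)(\omega)=n_\omega[V(\tau_\cdot\,\omega)-\mu](0)$, where the constant $\mu$ is fixed by $\mathbb E\rho(V)=\mathbb E\nu$. The SCF target can now have infinite variance, but its covariances with models in $X$ exist. With $K^m=g(m^2-\Delta)^{-1}$ acting through the shifts, they are
$$\langle\Phi(V),U\rangle:=\lim_{m\downarrow0}\big\langle K^m(\rho(V)-\nu)+v_{\rm xc}(\rho(V)),\,U\big\rangle\tag{3}$$
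(Appendices C.4 and C.5). After dropping a term independent of $U$, the fitting loss becomes $\|U\|_X^2-2\langle\Phi(V),U\rangle$. We denote its minimizer over $\mathcal F_r$ by $\Theta_r\Phi(V)$, and allow $r=\infty$ with $\mathcal F_\infty=X$.

## 4 THEORETICAL GUARANTEES

We ask first whether the student converges as the system grows, and then whether the solver could have done as well alone.

**Theorem 1** (Size-independent distillation on one supercell)**.** *Consider the alloy of Section 2 under condition (2), and fix $p>2$. There are constants $a,C\ge1$, depending only on the alloy model and $p$, with the following property. Let*
$$R\ge1,\qquad r\ge CR^{p/(p-2)},\qquad 0<\eta\le\frac1{CR^2}.\tag{4}$$
*Let $r<\infty$, $V_0\in\mathcal F_r$, and $L\ge e^{Cr^3}(2+\|V_0\|_X)^C$. With probability at least $1-1/L$ over the supercell, Algorithm 1 satisfies, for all $k\ge0$,*
$$\|V_k-V^\star\|^2\le CR^2\Big(e^{-\eta k/16}\,\|V_0-V^\star\|_X^2+R^{-p}\Big).$$

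The left side is a test error on a fresh infinite alloy. By Lemma 2, its square root also bounds the root-mean-square error on a fresh supercell of any side $L'>2r$, up to a term exponentially small in $L'$. The density error is at most $\frac\beta4\|V_k-V^\star\|$ (Lemma 5).

To reach error $\varepsilon$ from $V_0=0$, take $R$ of order $\varepsilon^{-2/(p-2)}$, with equality for $r$ and $\eta$ in (4). Then $O(R^2\log R)$ rounds suffice. Since $p$ is arbitrary, this gives $O(\varepsilon^{-s})$ Fock builds for every $s>0$ and every $L\ge\exp(O(\varepsilon^{-s}))$, with constants depending on $s$ and the alloy model.

Theorem 1 follows from an infinite-volume result that tolerates inexact fits.

**Theorem 2** (Global convergence with an inexact learner)**.** *Under condition (2), fix $p>2$ and let $a,C$ be as in Theorem 1. Assume (4), with $r=\infty$ allowed. Let $V_0\in X$ and $V_{k+1}=(1-\eta)V_k+\eta U_k$, where $\|U_k-\Theta_r\Phi(V_k)\|_X\le\xi$. Then*
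$$\|V_k-V^\star\|_X^2\le CR^2\Big(e^{-\eta k/16}\,\|V_0-V^\star\|_X^2+\xi^2+R^{-p}\Big).$$

For $r=\infty$, the hypothesis says that the penalized loss of $U_k$ is within $\xi^2$ of its minimum. Any architecture that achieves this is covered, and its predictions need not be bounded.

The proof has two main ingredients. The first controls the size of the Coulomb operator. Translating a cluster sweeps out a copy of $\mathbb Z^3$ inside the space of models. Hardy's inequality on each copy shows that the student sees a Coulomb operator of norm $O(R^2)$ in place of $L^2$.

The second controls a sign. The density response is positive, but it need not stay positive in the fitting norm. Resampling one atom turns this mismatch into a commutator in physical space, of exactly the order that Hardy's inequality controls. We show that its constant can be made arbitrarily small, uniformly over all potentials (Lemma 3). Sites with moderate potential respond coercively, and sites with extreme potential are nearly decoupled from their neighbors.

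We now turn to the solver. Write ${\rm err}(v)=\min_{t\in\mathbb R}\|v-v^\star-t\|_L$.

**Proposition 1** (The solver on its own)**.** *Assume (2), that $h$ does not depend on $\omega$, and that $\nu$ is not constant. There are $c,C>0$ such that:*

*(i) The first target satisfies $\mathbb E\,{\rm err}(\Phi_L(0))^2\ge cL-C$.*

*(ii) Consider $v_{k+1}=(1-\alpha)v_k+\alpha\Phi_L(v_k)$ with $v_0=0$ and $0<\alpha\le1$. The solution is linearly unstable if $\alpha>CL^{-2}$. With probability tending to one as $L\to\infty$, ${\rm err}(v_k)\ge c$ for all $k\le c/\alpha$.*

*(iii) Linearize the SCF map in the potential and the nuclear charges about the uniform crystal of charge $\mathbb E\nu$, and let $u^\star$ be its fixed point. Consider any method with $u_0=0$ and each $u_k$ in the span of the earlier residuals. With probability tending to one, $\|u_k-u^\star\|_L\ge\frac12\|u^\star\|_L$ for all $k\le L^{1/25}$.*

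Part (iii) includes unpreconditioned Anderson mixing and DIIS (Pulay, 1980), with any history length. It makes no claim about preconditioned solvers such as Kerker's. The comparison shows that regression onto a local model does the work of a preconditioner.

## 5 CONCLUSION

In a positive-temperature lattice alloy with independent species and condition (2), ridge regression on raw SCF steps learns the Kohn–Sham potential from any start. The number of rounds is governed by the range of the student and is independent of the size of the system.

The result has limits. It counts Fock builds, and ignores both the cost of regression and the growth of each build's cost with $L$. The required supercell is exponentially large in $r^3$, and the constants deteriorate at low temperature. We do not claim a saving over labeling small cells or using a preconditioned solver. Continuum models, correlated species, zero temperature, and a bare cutoff without the penalty remain open.

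# APPENDIX

## A NOTATION

| Symbol | Meaning | Defined |
|---|---|---|
| $V^\star,\rho^\star$ | Self-consistent potential and density at the origin | §2, C.2 |
| $\lambda,\mathcal N,X$ | Penalty weights, penalty, and fitting space | §3.1 |
| $\chi,\bar\chi$ | Density response, and its average along a segment | C.1 |
| $\gamma,\phi$ | $\gamma(z)=(a+\lvert z\rvert)^{-1}$ and $\phi=\gamma^{-p/2}$, so $\lambda=R^{-p}\phi^2$ | C.3 |
| $Y,K$ | Space of finite-energy targets, and Coulomb operator | C.4 |
| $\Theta,\Theta_r$ | Ridge fit without and with cutoff | C.4 |
| $\mathcal H$ | Penalty with weights $\lambda\gamma^2$ | C.4 |

The subscript $2$ refers to $\ell^2(\mathbb Z^3)$. The positive constants $C,c,\kappa$ depend only on the alloy model and $p$, and may change between occurrences. They do not depend on $a$ until it is fixed in Appendix C.5.

## B RELATED WORK

**SCF convergence in large systems.** Sloshing is usually removed by a preconditioner that models the dielectric response (Kerker, 1981; Herbst & Levitt, 2021). Levitt (2020) proves screening and convergence of the Kerker iteration for small defects in a periodic crystal at positive temperature. Cai & Lindsey (2025) obtain nearly dimension-independent iteration counts for Hartree theory. Their constants involve the largest row sum of the interaction matrix, which is unbounded for the unscreened Coulomb kernel. These results concern solving one system. Our auxiliary Lemma 2 is a lattice screening estimate in the spirit of Levitt (2020) and Nazar & Ortner (2017), proved by standard tools.

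**Learning electronic structure.** Zhang et al. (2024) and Eberhard et al. (2026a; 2026b) train without labels by differentiating through the solver. The black-box loop studied here is due to Anonymous (2027). Its possible divergence under a mismatched fitting norm parallels that of temporal-difference learning (Tsitsiklis & Van Roy, 1997). Thomas et al. (2024) prove approximation results for self-consistent models with Coulomb interaction, with size-dependent estimates. Huang et al. (2022) give learning guarantees for gapped local Hamiltonians from ground-state data. We know of no earlier size-independent convergence guarantee for label-free learning with unscreened Coulomb interaction.

**Methods.** Stationary Coulomb energies were studied by Cancès et al. (2013), and measuring potentials in the Dirichlet norm follows the variational approach of Nier (1993). Combining spatial differences with single-site resampling is standard in stochastic homogenization (Gloria et al., 2015). We also use the resolvent estimate of Combes & Thomas (1973) and the algebra of the IMS localization formula (Cycon et al., 1987). The new steps are the uniform weighted inequality of Lemma 3 and its pairing with Hardy's inequality on clusters.

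## C THEORY AND PROOFS

### C.1 Response at an arbitrary potential

For any real $v$, bounded or not, $H=h_\omega+v$ is self-adjoint, with the finitely supported vectors as a core. Put $\chi(x,y)=-\partial n_\omega[v](x)/\partial v(y)$ and $b=(1+|v|)^{-1}$.

**Lemma 1** (Uniform response bounds)**.** *The following hold uniformly in $\omega$ and $v$.*

*(i) $\chi$ is symmetric, $0\preceq\chi\preceq\beta/4$, and $|\chi(x,y)|\le Cb(x)b(y)e^{-\kappa|x-y|}$ for $x\ne y$.*

*(ii) For each $\vartheta>0$ there is $A_\vartheta$ with $\|bu\|_2^2\le A_\vartheta\langle u,\chi u\rangle_2+\vartheta\|u\|_2^2$ for all $u\in\ell^2$. In particular, $\chi\succeq c_M>0$ whenever $\|v\|_\infty\le M$.*

*(iii) If $\omega,\omega'$ differ only on a set $Z$, then $|n_\omega[v](x)-n_{\omega'}[v](x)|\le Ce^{-\kappa\,{\rm dist}(x,Z)}$.*

*Proof.* Let $t_j=(2j+1)\pi/\beta$ for $j\in\mathbb Z$, and $G_j=(H-it_j)^{-1}$. Conjugation by $e^{\kappa\varphi}$, with $\varphi$ bounded and 1-Lipschitz, leaves $v$ unchanged and changes $h$ by $O(\kappa)$ in norm. For small $\kappa$, a Neumann series therefore gives
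$$|G_j(x,y)|\le2|t_j|^{-1}e^{-\kappa|x-y|}.$$
With symmetric summation, $f(E)=\frac12-\frac1\beta\sum_j(E-it_j)^{-1}$. The resolvent identity now gives (iii) and
$$\chi(x,y)=-\frac1\beta\sum_jG_j(x,y)G_j(y,x).$$
For $x\ne y$, the identity $(v(x)-it_j)G_j(x,y)=-(hG_j)(x,y)$ improves the resolvent bound by a factor $Cb(x)$. This proves the kernel bound in (i).

View $u\in\ell^2$ as a multiplication operator, with Hilbert–Schmidt norm $\|u\|_2$. If $\mathsf P$ is the spectral measure of $H$, the series for $\chi$ gives
$$\langle u,\chi u\rangle_2=\iint\frac{f(E')-f(E)}{E-E'}\,\|\mathsf P(dE)\,u\,\mathsf P(dE')\|_{\rm HS}^2.$$
The integrand lies in $(0,\beta/4]$, which completes (i).

For (ii), let $P=\mathsf P([-T,T])$. The last formula implies $\langle u,\chi u\rangle_2\ge|f'(T)|\,\|PuP\|_{\rm HS}^2$. Let $J$ be the indicator of $\{|v|\le M\}$. Since $\|HJ\|\le M+\|h\|$, we have $\|(1-P)J\|\le(M+\|h\|)/T$. The decomposition
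$$Ju=JPuPJ+J(1-P)uJ+JPu(1-P)J$$
then yields
$$\|bu\|_2\le\|Ju\|_2+\frac{\|u\|_2}M\le\|PuP\|_{\rm HS}+\Big(\frac{2(M+\|h\|)}T+\frac1M\Big)\|u\|_2.$$
Choose $M$ large and then $T$ large. For the last assertion of (ii), take $\vartheta=\frac12(1+M)^{-2}$. □

If $v-v'$ grows at most polynomially, then
$$n_\omega[v]-n_\omega[v']=-\bar\chi\,(v-v'),\tag{5}$$
where $\bar\chi$ averages $\chi$ over the segment from $v'$ to $v$. For finitely supported differences this is the fundamental theorem of calculus. The general case follows by truncation, strong resolvent convergence, and dominated convergence. The operator $\bar\chi$ has an exponentially decaying kernel and satisfies
$$\|\bar\chi u\|_2^2\le\tfrac\beta4\langle u,\bar\chi u\rangle_2.\tag{6}$$

### C.2 The self-consistent potential

**Lemma 2** (Existence and locality)**.** *Under (2), Equation (1) has a unique bounded solution for every $\omega$, and $\|v^\star\|_\infty\le C$. If $\omega,\omega'$ differ only on $Z$, their self-consistent potentials and densities at $x$ differ by at most $Ce^{-\kappa\,{\rm dist}(x,Z)}$.*

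*Proof. Existence.* The spectral measure of $H$ at site $x$ has second moment at most $\|h\|^2$ about $v(x)$. Hence $n[v](x)$ tends to $0$ or $1$ as $v(x)\to+\infty$ or $-\infty$, uniformly in all other data. Choose $M$ so that
$$\pm v(x)\ge M-\|v_{\rm xc}\|_\infty\quad\Longrightarrow\quad\pm\big(n[v](x)-\nu(\omega_x)\big)<0.$$
On $([-M,M]\times[0,1])^{\mathbb Z^3}$, consider the map
$$(\varphi,\rho)\mapsto\Big({\rm clip}_{[-M,M]}\big(\varphi+\Delta\varphi+g(n-\nu)\big),\ n\Big),\qquad n=n[\varphi+v_{\rm xc}(\rho)].$$
It is continuous in the product topology by (5), so the Schauder–Tychonoff theorem gives a fixed point. If $\varphi(x)=M$, then $\Delta\varphi(x)+g(n-\nu)(x)<0$, which contradicts the fixed-point equation. The value $-M$ is excluded in the same way. The clip is therefore inactive, and $v=\varphi+v_{\rm xc}(\rho)$ solves (1).

*Locality and uniqueness.* Let $u$ be the difference of bounded solutions for $\omega$ and $\omega'$. By (5), Lemma 1(iii), and the mean value theorem,
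$$\mathcal Lu:=-\Delta(u+D\bar\chi u)+g\bar\chi u=s,\qquad|s(x)|\le Ce^{-\kappa\,{\rm dist}(x,Z)},$$
where $D$ is diagonal and $\|D\|\le\ell$. For $w\in\ell^2$, the bounds $\|\nabla\|^2\le12$, (6), and (2) give
$$\langle w,\mathcal Lw\rangle_2\ge\|\nabla w\|_2^2-\sqrt{12}\,\ell\,\|\nabla w\|_2\|\bar\chi w\|_2+g\langle w,\bar\chi w\rangle_2\ge\big(g-\tfrac34\beta\ell^2\big)\langle w,\bar\chi w\rangle_2\ge c\|w\|_2^2.$$
The last step uses Lemma 1(ii). The kernel of $\mathcal L$ decays exponentially, so coercivity survives conjugation by $e^{-\kappa'|\cdot-x|}$ for small $\kappa'$. Taking $w=e^{-\kappa'|\cdot-x|}u$ gives
$$|u(x)|\le C\|e^{-\kappa'|\cdot-x|}s\|_2,$$
with constants depending on the sup norms of the two solutions. The case $Z=\emptyset$ proves uniqueness, so these sup norms are at most $C$. The general case then proves locality of the potential. Locality of the density follows from (5) and Lemma 1(iii). □

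Uniqueness gives $v^\star(x)=V^\star(\tau_x\omega)$, and shows that $v^\star$ is periodic on a supercell. Averaging (1) gives neutrality, both per cell and in expectation. Thus $v^\star$ is the fixed point of $\Phi_L$ modulo constants, and the self-consistent density at the origin is $\rho^\star=\rho(V^\star)$.

### C.3 Weighted positivity of the response

Set $\gamma(x)=(a+|x|)^{-1}$ and $\phi=\gamma^{-p/2}$.

**Lemma 3** (Positivity up to a small Hardy term)**.** *For every $\vartheta\in(0,1]$ there are $a\ge1$ and $c_1>0$ such that, for all $\omega$, all $v$, and all $u$ with $\phi u\in\ell^2$,*
$$\langle\phi u,\phi\chi u\rangle_2\ge2c_1\|\phi\chi u\|_2^2-\vartheta\|\gamma\phi u\|_2^2,\qquad\|\phi\chi u\|_2\le C\|\phi u\|_2.$$
*Both inequalities also hold for $\bar\chi$.*

*Proof.* Write $w=\phi u$, $I_1=\langle w,\chi w\rangle_2$, and $I_2=\|\gamma w\|_2^2$. For real $s$, the mean value theorem gives, uniformly in $a\ge1$,
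$$\Big|\frac{\gamma(x)^s}{\gamma(y)^s}-1\Big|\le|s|\,\gamma(y)\,(1+|x-y|)^{|s|+2}.\tag{7}$$
By exponential decay of $\chi$ and the Schur test,
$$\|\phi\chi u-\chi w\|_2\le C\|\gamma w\|_2,\qquad\|\chi\gamma w-\gamma\chi w\|_2\le C\|\gamma^2w\|_2.$$
Since $\|\chi w\|_2^2\le\frac\beta4I_1$ and $\gamma\le1/a$, it follows that
$$\|\phi\chi u\|_2^2\le C(I_1+I_2),\qquad\langle\gamma w,\chi\gamma w\rangle_2\le\frac Ca(I_1+I_2).\tag{8}$$
This already proves the second inequality of the lemma.

By symmetry of $\chi$,
$$\langle\phi u,\phi\chi u\rangle_2=I_1-\frac12\sum_{x\ne y}\chi(x,y)\Big(\frac{\phi(x)}{\phi(y)}-1\Big)\Big(\frac{\phi(y)}{\phi(x)}-1\Big)w(x)w(y).$$
Only off-diagonal entries occur. By (7) and Lemma 1(i), the sum is at most $C\|b\gamma w\|_2^2$ in absolute value. Lemma 1(ii) and (8) bound this by
$$C\Big(\frac{A_{\vartheta'}}a+\vartheta'\Big)(I_1+I_2)$$
for any $\vartheta'>0$. Choose $\vartheta'$ small and then $a$ large, so that the prefactor is at most $\vartheta/2$. Then
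$$\langle\phi u,\phi\chi u\rangle_2+\vartheta I_2\ge\tfrac\vartheta2(I_1+I_2),$$
and (8) gives the first inequality. Both inequalities pass to $\bar\chi$ by convexity of the squared norm. □

### C.4 Hardy's inequality on clusters

We use the discrete Hardy inequality (Kapitanski & Laptev, 2016). It states that, for an absolute constant $C_H$,
$$\sum_x\frac{\varphi(x)^2}{(1+|x|)^2}\le C_H\|\nabla\varphi\|_2^2\qquad\text{for all }\varphi\in\ell^2(\mathbb Z^3).$$
Let $T_iF=F\circ\tau_{\mathbf e_i}$, and define
$$\|F\|_Y^2=\frac1g\sum_{i=1}^3\|T_iF-F\|^2\le\frac{12}g\|F\|^2,\qquad\Gamma(S)=\frac1{|S|}\sum_{z\in S}\gamma(z)^2.$$

**Lemma 4** (Cluster Hardy inequality)**.** *Every centered square-integrable model satisfies $\sum_S\Gamma(S)\|F_S\|^2\le C_Hg\|F\|_Y^2$.*

*Proof.* Fix $S$. Its translates are distinct, so $\varphi(x)=\|F_{S+x}\|$ lies in $\ell^2$. Since $T_i(F_{S+x})=(T_iF)_{S+x+\mathbf e_i}$,
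$$|\varphi(x+\mathbf e_i)-\varphi(x)|\le\|(T_iF-F)_{S+x+\mathbf e_i}\|.$$
Apply Hardy's inequality centered at $-z$, and average over $z\in S$. This gives
$$\sum_x\Gamma(S+x)\|F_{S+x}\|^2\le C_H\sum_{x,i}\|(T_iF-F)_{S+x}\|^2.$$
Now sum over the translation classes of clusters. □

Let $Y$ be the completion of the centered square-integrable models in $\|\cdot\|_Y$. The components $y_S$ and Lemma 4 extend to $Y$ by continuity. Define
$$(\Theta y)_S=\frac{y_S}{1+\lambda(S)},\qquad\mathcal H(F)=\sum_z\lambda(z)\gamma(z)^2\,{\rm Inf}_z(F)\le\|F\|_X^2.$$
Let $\Theta_ry$ retain only those clusters of $\Theta y$ that lie in $\{|z|\le r\}$. We claim that
$$\|\Theta y\|_X^2\le C_HgR^2\|y\|_Y^2,\qquad\|(\Theta-\Theta_r)y\|_X^2\le C_HgR^pr^{2-p}\|y\|_Y^2,\qquad\mathcal H(\Theta_ry)\le\tfrac14C_Hg\|y\|_Y^2.\tag{9}$$

For $z\in S$ we have $\gamma(z)^2=R^{-2}\lambda(z)^{-2/p}\ge R^{-2}\lambda(S)^{-2/p}$. Hence
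$$\frac1{1+\lambda(S)}\le R^2\,\Gamma(S)\,\frac{\lambda(S)^{2/p}}{1+\lambda(S)}.$$
The last fraction is at most $1$. It is at most $(r/R)^{2-p}$ if $S$ leaves the ball of radius $r$. Lemma 4 now gives the first two bounds in (9).

For the third, $\lambda$ and $\gamma^2$ are oppositely ordered, so Chebyshev's sum inequality gives $\sum_{z\in S}\lambda(z)\gamma(z)^2\le\lambda(S)\Gamma(S)$. Combine this with $\lambda(S)/(1+\lambda(S))^2\le\frac14$ and Lemma 4. The absence of $R$ from the third bound is essential below.

By (9), the pairing $\langle y,\sigma\rangle:=(\Theta y,\sigma)_X$ is continuous on $Y\times X$, and it extends the covariance. Define $K:X\to Y$ by $(y,K\sigma)_Y=\langle y,\sigma\rangle$ for all $y\in Y$. Then
$$\|K\sigma\|_Y^2\le C_HgR^2\|\sigma\|_X^2.\tag{10}$$

This operator is the limit of $K^m$. Indeed, for centered square-integrable $F$,
$$(K^m\sigma,F)_Y+g^{-1}m^2\langle K^m\sigma,F\rangle=(K\sigma,F)_Y.$$
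Taking $F=K^m\sigma$ bounds $\|K^m\sigma\|_Y$ and $m\|K^m\sigma\|$ uniformly in $m$. For fixed $F$ the second term therefore vanishes as $m\downarrow0$. Thus $K^m\sigma\to K\sigma$ weakly in $Y$.

### C.5 Monotonicity in the fitting norm

From now on, fix $\vartheta=\min\{1,1/(32C_Hg)\}$ and take $a$ and $c_1$ from Lemma 3. Lemma 2 gives
$$\mathcal N(V^\star)+\mathcal N(\rho^\star)\le CR^{-p}.\tag{11}$$

**Lemma 5** (Near-monotonicity of the density)**.** *Let $V\in X$, $W=V-V^\star$, and $\delta=\rho(V)-\rho^\star$. Then $\delta\in X$, $\|\delta\|\le\frac\beta4\|W\|$, and*
$$-(W,\delta)_X\ge\tfrac4\beta\|\delta\|^2+c_1\mathcal N(\delta)-2\vartheta\,\mathcal H(W)-CR^{-p}.$$

*Proof. The unweighted part.* The field $w(x)=V(\tau_x\omega)-\mu-V^\star(\tau_x\omega)$ is stationary and square-integrable, so almost surely it grows at most polynomially. By (5), $\delta(\tau_x\omega)=-(\bar\chi w)(x)$.

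Apply (6) to the restriction of $w$ to a cube, take expectations, and divide by the volume. As the cube grows, the boundary terms vanish by the uniform exponential decay of $\bar\chi$. Since $\delta$ is centered, we obtain
$$-\langle W,\delta\rangle\ge\tfrac4\beta\|\delta\|^2.$$
This also gives $\|\delta\|\le\frac\beta4\|W\|$.

*The penalty.* Obtain $\omega'$ by resampling the origin, and put $\partial F(x)=F(\tau_x\omega)-F(\tau_x\omega')$. By stationarity and evenness of $\lambda$, the bilinear form of $\mathcal N$ is
$$\mathcal N(F,G)=\tfrac12R^{-p}\,\mathbb E\langle\phi\,\partial F,\phi\,\partial G\rangle_2.$$
Likewise, $\mathcal H(F)=\frac12R^{-p}\,\mathbb E\|\gamma\phi\,\partial F\|_2^2$.

Let $u=\partial W$, so that $\phi u\in\ell^2$ almost surely. The Fermi level is deterministic. Hence (5) and Lemma 1(iii) give $\partial\rho(V)=-\bar\chi\,\partial V+O(e^{-\kappa|x|})$, with $\bar\chi$ now averaged between the predictions for $\omega$ and $\omega'$. By Lemma 2, $\partial V^\star$ and $\partial\rho^\star$ decay exponentially. Therefore
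$$\partial\delta=-\bar\chi u+s,\qquad|s(x)|\le Ce^{-\kappa|x|}.$$
The second inequality of Lemma 3 shows that $\delta\in X$. The first, together with Young's inequality, gives
$$-\langle\phi u,\phi\,\partial\delta\rangle_2\ge2c_1\|\phi\bar\chi u\|_2^2-2\vartheta\|\gamma\phi u\|_2^2-\frac{\|\gamma^{-1}\phi s\|_2^2}{4\vartheta}\ge c_1\|\phi\,\partial\delta\|_2^2-2\vartheta\|\gamma\phi u\|_2^2-C.$$
Multiply by $\frac12R^{-p}$, take expectations, and add the unweighted part. □

In particular $\rho(V)-\nu\in X$. The limit (3) therefore exists and is represented by
$$\Phi(V)=K(\rho(V)-\nu)+v_{\rm xc}(\rho(V))\in Y.$$
Minimizing the loss of Section 3.3 cluster by cluster gives $\Theta_r\Phi(V)$, with $\Theta_r$ as in Appendix C.4. Testing (1) against square-integrable models gives $\Phi(V^\star)=V^\star$ in $Y$.

### C.6 Proof of Theorem 2

*(a) Average the targets.* Let $W_k=V_k-V^\star$, $\delta_k=\rho(V_k)-\rho^\star$, and
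$$d_k=\Phi(V_k)-V^\star=K\delta_k+j_k,\qquad j_k=v_{\rm xc}(\rho(V_k))-v_{\rm xc}(\rho^\star).$$
Define $y_0=0$ and $y_{k+1}=(1-\eta)y_k+\eta d_k$ in $Y$. The Lyapunov function is the field energy $\mathcal E_k=\|y_k\|_Y^2$.

The remainder $\zeta_k=W_k-\Theta_ry_k$ obeys
$$\zeta_{k+1}=(1-\eta)\zeta_k+\eta\big(U_k-\Theta_r\Phi(V_k)\big)+\eta\big(\Theta_rV^\star-V^\star\big).$$
Since $r\ge R$, every discarded cluster has $\lambda(S)\ge1$. Comparing clusters gives $\|\Theta_rV^\star-V^\star\|_X^2\le2\mathcal N(V^\star)$. By (11),
$$\|\zeta_k\|_X\le(1-\eta)^k\|W_0\|_X+\xi+CR^{-p/2}.\tag{12}$$

*(b) Dissipation.* Drop the index $k$ and write $\mathcal M=\frac4\beta\|\delta\|^2$. By (2), $\|j\|_Y^2\le12\ell^2\|\delta\|^2/g\le3\mathcal M$. Thus
$$(y,j)_Y\le\sqrt{3\mathcal E\mathcal M}\le\tfrac78(\mathcal E+\mathcal M).$$
For the Coulomb part, the definition of $K$ gives
$$(y,K\delta)_Y=(\Theta y,\delta)_X=(W,\delta)_X+\big((\Theta-\Theta_r)y-\zeta,\ \delta\big)_X.$$
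The third bound in (9) and the choice of $\vartheta$ give
$$2\vartheta\mathcal H(W)\le4\vartheta\mathcal H(\Theta_ry)+4\vartheta\mathcal H(\zeta)\le\tfrac1{32}\mathcal E+4\|\zeta\|_X^2.$$
Set $c_2=\frac12\min\{c_1,1/(2\beta)\}$, so that $\frac18\mathcal M+c_1\mathcal N(\delta)\ge2c_2\|\delta\|_X^2$. Combining these estimates with Lemma 5 gives
$$\mathcal E-(y,d)_Y\ge\tfrac3{32}\mathcal E+2c_2\|\delta\|_X^2-\big(\|(\Theta-\Theta_r)y\|_X+\|\zeta\|_X\big)\|\delta\|_X-4\|\zeta\|_X^2-CR^{-p}.$$
By Young's inequality and (9), the product is at most
$$c_2\|\delta\|_X^2+\frac1{2c_2}\big(C_HgR^pr^{2-p}\,\mathcal E+\|\zeta\|_X^2\big).$$
If the constant in (4) is large enough, the coefficient of $\mathcal E$ here is at most $1/32$. Therefore
$$\mathcal E-(y,d)_Y\ge\mathcal G-C\big(\|\zeta\|_X^2+R^{-p}\big),\qquad\mathcal G:=\tfrac1{16}\mathcal E+c_2\|\delta\|_X^2.\tag{13}$$

*(c) The step size.* By (10) and the bound on $j$, we have $\|d-y\|_Y^2\le CR^2\mathcal G$. Condition (4) can thus ensure $\eta\|d-y\|_Y^2\le\mathcal G$. Using (13),
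$$\mathcal E_{k+1}=\mathcal E_k-2\eta\big(\mathcal E_k-(y_k,d_k)_Y\big)+\eta^2\|d_k-y_k\|_Y^2\le\Big(1-\frac\eta{16}\Big)\mathcal E_k+C\eta\big(\|\zeta_k\|_X^2+R^{-p}\big).$$
Insert (12) and sum the geometric series from $\mathcal E_0=0$. This gives
$$\mathcal E_k\le C\big(e^{-\eta k/16}\|W_0\|_X^2+\xi^2+R^{-p}\big).$$
Finally, (9) gives $\|W_k\|_X\le CR\sqrt{\mathcal E_k}+\|\zeta_k\|_X$. □

### C.7 One supercell and the proof of Theorem 1

Algorithm 1 reuses its supercell, so we need an estimate that is uniform over models. Let $U^L(V)$ be the fit in step 3 when the current model is $V$. Given $B\ge2$, let $Q$ denote numbers of the form $(e^{r^3}B)^C$, with $C$ allowed to change.

**Lemma 6** (Uniform accuracy of the fit)**.** *If $L\ge Q$, then with probability at least $1-1/L$, every $V\in\mathcal F_r$ with $\|V\|\le B$ satisfies*
$$\|U^L(V)-\Theta_r\Phi(V)\|_X\le QL^{-1/2}\log L.$$

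*Proof. (a) Regularity.* Center $V$. Each pattern in the ball has probability at least $e^{-Cr^3}$, so $\|V\|_\infty\le Q$. Both Fermi levels $\mu_L$ and $\mu$ are then bounded by $Q$. Hence $V-\mu_L$ and $V-\mu$ lie in a fixed sup-norm ball $\mathcal B\subset\mathcal F_r$ of radius $Q$.

For $F\in\mathcal B$, put $n_F(\omega)=n_\omega[F(\tau_\cdot\,\omega)](0)$ and $\sigma_F=n_F-\nu$. Let $\psi$ range over an $L^2$-orthonormal basis of $\mathcal F_r$ consisting of $1$ and centered functions. There are at most $Q$ of these.

Let $G$ be any of $\psi$, $\sigma_F$, or $v_{\rm xc}(n_F)$. By Lemma 1 and (5), $|G|\le Q$, and changing $\omega$ on a set $Z$ changes $G$ by at most $Qe^{-\kappa\,{\rm dist}(0,Z)}$. Also, $G$ is $C$-Lipschitz in $F$ for the sup norm. We identify $G$ with its field $G(\tau_x\omega^L)$. Changing one of the $N=L^3$ species changes this field by at most $Q$ in $\ell^1$ of the cell.

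*(b) Concentration.* Set $m=L^{-1/2}$. For nonzero wave vectors $q$ of the cell, consider the statistics
$$\langle\psi,G\rangle_L,\qquad\hat G(q)=N^{-1/2}\sum_xe^{-iq\cdot x}G(\tau_x\omega^L),\qquad\langle\psi,K^m\sigma_F\rangle_L.$$
The kernel of $K^m$ is nonnegative with total mass $gm^{-2}$. One species therefore changes these statistics by at most $Q/N$, $Q/\sqrt N$, and $Qm^{-2}/N$, respectively.

A real function of $N$ independent variables with differences at most $D$ deviates from its mean by $t$ with probability at most $2e^{-2t^2/(ND^2)}$ (McDiarmid, 1989). Apply this on an $L^{-3}$-net of $\mathcal B$, which has at most $e^{Q\log L}$ points. With probability at least $1-1/L$, simultaneously for all $F$, $\psi$, $G$, and $q$, the three deviations are at most
$$QL^{-3/2}\sqrt{\log L},\qquad Q\sqrt{\log L},\qquad QL^{-1/2}\sqrt{\log L}.\tag{14}$$

The mean of $\hat G(q)$ is zero by translation invariance. The other two means may be replaced by $\mathbb E[\psi G]$ and $\mathbb E[\psi K^m\sigma_F]$ on the infinite alloy without affecting (14). This follows from the locality in (a), together with the bound $Cm^{-2}e^{-cmL}$ for the mass of $K^m$ outside $|x|\le L/4$. Below, such expectations are taken over a fresh configuration with $F$ held fixed.

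*(c) The Coulomb term.* Take $F=V-\mu_L$ and a centered $\psi$. The field $\sigma_F$ has no zero mode. Parseval's identity and (14) give
$$|\langle\psi,(K_L-K^m)\sigma_F\rangle_L|\le\frac{Q\log L}N\sum_{q\ne0}\frac{m^2}{|q|^2(|q|^2+m^2)}\le Qm\log L,$$
where $q\in(-\pi,\pi]^3$. This is where the sloshing modes drop out of the fit.

Next we replace $\mu_L$ by $\mu$. Neutrality and (14) give $|\mathbb E\sigma_F|\le QL^{-3/2}\sqrt{\log L}$. The density is pointwise increasing in the Fermi level, so
$$\mathbb E|n_F-\rho(V)|=|\mathbb E\sigma_F|.$$
The replacement therefore changes $\mathbb E[\psi K^m\sigma_F]$ and $\mathbb E[\psi\,v_{\rm xc}(n_F)]$ by at most $QL^{-1/2}\sqrt{\log L}$.

Finally, for $0<m'<m$, the Fourier integral shows that the kernels of $K^m$ and $K^{m'}$ differ pointwise by at most $Cm$. By (a), $\sum_x|\langle\psi,\sigma_{V-\mu}\circ\tau_x\rangle|\le Q$. Passing to the limit in (3) thus costs at most $Qm$. Altogether, with $v=V(\tau_\cdot\,\omega^L)$,
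$$|\langle\psi,\Phi_L(v)\rangle_L-\langle\Phi(V),\psi\rangle|\le QL^{-1/2}\log L.\tag{15}$$
The kernels of $K^m$ are uniformly bounded, so also $|\langle\Phi(V),\psi\rangle|\le Q$.

*(d) Normal equations.* In the basis $\psi$, the empirical fit solves $(\hat{\mathsf G}+\mathsf N)\hat u=\hat b$. Here $\hat{\mathsf G}$ is the empirical Gram matrix, $\mathsf N$ is the matrix of $\mathcal N$, and $\hat b_\psi=\langle\psi,\Phi_L(v)\rangle_L$.

The infinite-volume fit solves $(I+\mathsf N)u=b$. Its constant coordinate decouples, and we set that entry of $b$ equal to the corresponding bounded entry of $\hat b$. By (14), $\|\hat{\mathsf G}-I\|\le QL^{-3/2}\sqrt{\log L}\le\frac12$. Subtracting the equations and testing with $\hat u-u$ gives
$$|(I+\mathsf N)^{1/2}(\hat u-u)|\le2\big(|\hat b-b|+\|\hat{\mathsf G}-I\|\,|b|\big).$$
The left side dominates the $X$-distance of the two fits, and (15) completes the proof. □

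*Proof of Theorem 1.* Put $\xi=R^{-p/2}$. Theorem 2 and (11) show that any sequence with fitting errors at most $\xi$ satisfies $\|V_k\|\le B:=CR(2+\|V_0\|_X)$. Apply Lemma 6 with this $B$. Since $R\le r$, the assumed lower bound on $L$ makes its error at most $\xi$.

On the event of Lemma 6, argue by induction. If the first $k$ fits have error at most $\xi$, then $\|V_k\|\le B$, so the next fit also has error at most $\xi$. Theorem 2 therefore applies to the whole sequence. □

### C.8 The solver alone and the proof of Proposition 1

*(i) The first target.* Since $h$ is translation invariant, $\rho_L(0)$ is constant. Thus $\Phi_L(0)=-K_L\nu$ modulo constants. Let $\hat K(q)\asymp|q|^{-2}$ be the symbol of $K_L$. Then
$$\mathbb E\|K_L\nu\|_L^2={\rm Var}(\nu)\,L^{-3}\sum_{q\ne0}\hat K(q)^2\ge cL.$$
The claim follows because $v^\star$ is uniformly bounded.

*(ii) Damped iteration.* At $v^\star$ we have $c\preceq\chi\preceq\beta/4$. These bounds pass to periodic functions by restriction to large cubes. The derivative of $\rho_L$ is $-\chi_\circ$, where
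$$\langle u,\chi_\circ u\rangle_L=\min_t\langle u-t,\chi(u-t)\rangle_L.$$
Thus $c\preceq\chi_\circ\preceq\beta/4$ on mean-zero functions.

Modulo constants, the Jacobian of the iteration is $1-\alpha-\alpha(K_L+D)\chi_\circ$, with $D$ symmetric and $\|D\|\le\ell$. The product $(K_L+D)\chi_\circ$ is similar to $\chi_\circ^{1/2}(K_L+D)\chi_\circ^{1/2}$, whose top eigenvalue is at least $cL^2-\beta\ell/4$. So the Jacobian has an eigenvalue below $-1$ when $CL^{-2}<\alpha\le1$.

For every $v$ we have $\|\Delta\Phi_L(v)\|_\infty\le C$. Hence $\|\Delta v_k\|_\infty\le Ck\alpha$, and
$$12\,{\rm err}(v_k)\ge\|\Delta v^\star\|_L-Ck\alpha.$$
By Lemma 2 and bounded differences, $\|\Delta v^\star\|_L\to\|\Delta V^\star\|$ in probability. If this limit vanished, Lemma 4 would make $V^\star$ constant. Then $\rho^\star$ would be constant, and (1) would force $\nu$ to be constant. This proves (ii).

*(iii) Mixing in linear response.* Let $\tilde\nu=\nu-\mathbb E\nu$, and let $\chi$ be the response of the uniform crystal. Its symbol $\hat\chi$ is smooth and lies in $[c,\beta/4]$. On mean-zero functions, the linearized residual is $-A(u-u^\star)$, where
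$$A=1+\big(K_L+v_{\rm xc}'(\mathbb E\nu)\big)\chi,\qquad u^\star=-A^{-1}K_L\tilde\nu.$$
By (2), $1/\hat\chi+\hat K\ge4/\beta+g/12\ge2\ell/\sqrt3$. Consequently,
$$A(q)\asymp|q|^{-2},\qquad|\nabla A(q)|\le C|q|^{-3},\qquad|\hat u^\star(q)|\asymp|\hat{\tilde\nu}(q)|.$$
In particular $\|u^\star\|_L\le C$, and $\|u^\star\|_L\ge c$ with probability tending to one.

The span condition gives $u^\star-u_k=P(A)u^\star$ for a polynomial $P$ of degree at most $k$ with $P(0)=1$. The polynomial may depend on the sample. We may assume $\|P(A)u^\star\|_L\le\|u^\star\|_L$, which implies
$$|P(A(q))|\,|\hat{\tilde\nu}(q)|\le CL^{3/2}\qquad\text{for all }q\ne0.$$

Let $T=L^{9/5}$. Along a coordinate axis, the values $A(q)$ run from order $L^2$ down to order one. Consecutive values differ by at most $CL^{17/10}$ once one of them is below $T$. We can therefore fix $O(L^{1/10})$ wave vectors whose values are $CL^{17/10}$-dense in $[0,T]$.

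By the Berry–Esseen theorem, each of these wave vectors has $|\hat{\tilde\nu}(q)|<L^{-1/8}$ with probability $O(L^{-1/8})$. With probability tending to one, none does. Then $|P|\le CL^{13/8}$ at all the corresponding values of $A$.

Markov's polynomial inequality states that $\max|P'|\le2k^2T^{-1}\max|P|$ on $[0,T]$. For $k\le L^{1/25}$ and large $L$, it first extends the bound $|P|\le CL^{13/8}$ to the whole interval. It then gives
$$\max_{[0,T]}|P'|\le CL^{2/25+13/8-9/5}=CL^{-19/200}.$$
Hence $P\ge\frac34$ on $[0,L^{1/20}]$. The modes with $A(q)>L^{1/20}$ form a vanishing fraction of all modes, so their contribution to $\|u^\star\|_L^2$ tends to zero in probability. It follows that $\|P(A)u^\star\|_L\ge\frac12\|u^\star\|_L$ with probability tending to one. □
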